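# Sample Size Limits for Sparse Gradient-Based Kernel Dimension Reduction in Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lv identifies the structure of a general partial linear single-index model by applying a sparse semidefinite programme to the gradient-based kernel dimension reduction (gKDR) matrix of $m$ features. The resulting error bound is the sparsity $s$, times the error of that matrix, divided by an eigengap. We determine how far this can be improved when the features are uniform on a sphere and the response is binary, with a regression function of harmonic order $k\ge2$.

Over all rotation-invariant kernels and ridge parameters, the best bound of this form, with the matrix error measured entrywise in mean square, is $s\,m^{(k-1)/2+o(1)}/n$ for $s\,m^{(k-1)/2}\le n\le m^{k-1}$. It is attained by tuning the derivative of the kernel normal to the sphere.

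Gaussian kernels and polynomial kernels of degree at least $k$ need more data. For bounded $s$ and ridge parameters polynomially above $1/n$ and at most $1/m$, exact support recovery has a sharp threshold $n=m^{\kappa_k}$, below which every penalty level fails. Here $\kappa_2=4/3$, $\kappa_3=13/6$, and $\kappa_k$ is within $1/6$ of $(2k+1)/3$ for $k\ge4$. For $k\ge7$ we also give a range of sample sizes and two kernels that agree on the sphere, of which one recovers the index and the other yields an estimate asymptotically orthogonal to it.

**Key Words and Phrases:** Fantope relaxation; gradient outer product; kernel ridge regression; lower bound; single-index model; support recovery.

## 1 Introduction

A partial linear model with an unknown link can be handled by expanding each covariate in a spline basis. Lv does this and arrives at the model

$$y_i=G(\theta'z_i,\varepsilon_i),\qquad i=1,\dots,n, \tag{1.1}$$

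where $z_i\in\mathbb R^m$ collects the basis functions. The support of $\theta$ tells which covariates are linear, nonlinear or irrelevant. To find it, Lv forms the gKDR matrix $\widehat M$ of Fukumizu and Leng (2014) and applies the Fantope programme of Vu et al. (2013). Theorems 2 and 3 of that paper control estimation and selection through the ratio

$$s\,\Omega(n,m)/\delta_o. \tag{1.2}$$

Here $\Omega(n,m)$ bounds the distance from $\widehat M$ to a population matrix with eigengap $\delta_o$. The dependence on $m$ is partly hidden in source conditions. One may therefore ask whether a better analysis, or a better kernel, would give the logarithmic dependence on $m$ that is usual for sparse methods.

Earlier work suggests that the answer depends on the lowest degree $k$ present in the regression function. Kernel ridge regression on the sphere needs about $m^k$ observations to fit a component of degree $k$ (Ghorbani et al., 2021). Sparse penalties for gKDR go back to Fukumizu and Leng (2012).

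The closest results are those of Zhu et al. (2025, 2026), for covariates on the hypercube. The later paper proves subspace recovery by the gradient outer product with $m^{k+c}$ observations. The earlier one shows that the diagonal of this matrix detects relevant coordinates with $m^{k-1/2+c}$ observations, and that a modified statistic does so with $m^{k-1+c}$. These are sufficient conditions. For a non-sparse index on the sphere, Joshi et al. (2025) attain $m^{k/2}$ by tensor unfolding and give evidence that polynomial-time methods cannot do better.

We study (1.1) with spherical features and a binary response, and prove three results.

1. For every rotation-invariant kernel and every ridge parameter, the mean square version of (1.2) is at least of order $\min\{1,s\,m^{(k-1)/2}/n\}$. An explicit kernel attains the second term up to $m^{o(1)}$ when $n\le m^{k-1}$. With this kernel, Lv's estimator recovers a bounded support from $m^{(k-1)/2+c}$ observations.
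2. For Gaussian and polynomial kernels, in the ridge range stated in the abstract, we find the exact sample size exponent for recovering a bounded support. It grows like $2k/3$.
3. For $k\ge7$, changing the kernel only off the sphere can turn the index from the top eigenvector of $\widehat M$ into the bottom one.

One mechanism underlies the constructions. The gKDR matrix uses ambient gradients at the training points, and each observation adds to its own gradient a component normal to the sphere. The cross term between this component and the rest of the gradient is linear in the fitted signal, whereas the usual term is quadratic in it. When the signal is barely fitted, the cross term dominates.

Section 2 sets up the problem, Section 3 states the bounds, and Section 4 gives the example. The Appendix contains the proofs.

## 2 Problem Formulation

**Notation.** For a matrix or operator, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\|A\|_\infty=\max|A_{jl}|$ and $\|A\|_{1,1}=\sum|A_{jl}|$.

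Functions on the sphere $\{|z|^2=m\}$ carry the $L^2$ norm of the uniform law. The space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$ has dimension $N_\ell\sim m^\ell/\ell!$ and projection $P_\ell$. Its reproducing kernel is $N_\ell Q_\ell(z'\tilde z/m)$, where $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$. Limits are taken as $m\to\infty$ with $k$ fixed.

### 2.1 The model

The observations are i.i.d., $z_i$ is uniform on the sphere, and $y_i\in\{-1,1\}$. The regression function $g(z)=\mathbb E[y\mid z]$ depends only on $\theta'z$, where $\theta$ is a unit vector with support $S$ of size $s$. Put $g_\ell=P_\ell g$. We assume throughout that, for fixed $k\ge2$ and $c_0>0$,

$$|g|\le1/2,\qquad g_0=\dots=g_{k-1}=0,\qquad\|g_k\|\ge c_0. \tag{2.1}$$

This is (1.1) with only the linear basis function for each covariate. For an example of (2.1), take a small multiple of the $k$th Legendre polynomial on $[-1,1]$, extend it by zero, and divide it by the density of $\theta'z$.

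### 2.2 The gKDR matrix and the semidefinite programme

Let $K$ be a positive definite kernel that is continuously differentiable near the sphere, let $G_K$ be its Gram matrix, and let $\epsilon>0$. With the kernel $y\tilde y$ on the response, the gKDR matrix is

$$\widehat M=\frac1n\sum_{i=1}^n\nabla\hat f(z_i)\nabla\hat f(z_i)',\qquad \hat f=\sum_i\big[(G_K+n\epsilon I)^{-1}y\big]_iK(\cdot,z_i). \tag{2.2}$$

For $\lambda\ge0$, the estimator is any

$$\widehat\Theta_\lambda\in\arg\max\big\{\operatorname{tr}(\widehat M\Theta)-\lambda\|\Theta\|_{1,1}:\ \Theta\succeq0,\ \operatorname{tr}\Theta=1\big\}. \tag{2.3}$$

Its support is $\widehat S_\lambda=\{j:(\widehat\Theta_\lambda)_{jj}>0\}$.

We call $K$ rotation-invariant if $K(Uz,U\tilde z)=K(z,\tilde z)$ for all orthogonal $U$. In that case, symmetry around $\theta$ gives numbers $a,b$ with

$$\mathbb E\widehat M=aI+b\,\theta\theta'. \tag{2.4}$$

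## 3 Statistical Properties

The first result optimizes (1.2) over the kernel, the ridge parameter and the population target.

**Theorem 1.** *(a) Let $K$ be rotation-invariant and $\epsilon>0$; both may depend on $m$ and $n$. Let $M_o$ be any deterministic symmetric matrix with leading eigenvector $\theta$ and eigengap $\delta_o$. For $m\ge3$ and a constant $c>0$ depending only on $k$,*

$$\frac{(\mathbb E\|\widehat M-M_o\|_F^2)^{1/2}}{\delta_o}\ge c\min\Big\{1,\frac{m^{(k+1)/2}}n\Big\},$$

$$\frac{s\,(\mathbb E\|\widehat M-M_o\|_\infty^2)^{1/2}}{\delta_o}\ge c\min\Big\{1,\frac{s\,m^{(k-1)/2}}n\Big\}.$$

*(b) Let $n\asymp m^\kappa$ with $\kappa>0$. Put $t=\max\{1,m^{k-1}/n\}$, $\epsilon=nm^{2k}$ and*

$$K(z,\tilde z)=\Big(\frac{|z||\tilde z|}m\Big)^{1/\sqrt t}\,Q_k\Big(\frac{z'\tilde z}{|z||\tilde z|}\Big). \tag{3.1}$$

*Then $b>0$ for large $m$, and*

$$(\mathbb E\|\widehat M-\mathbb E\widehat M\|_\infty^2)^{1/2}\le b\,m^{o(1)}\sqrt{t/n}.$$

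*For a suitable deterministic $\lambda$, with probability tending to one,*

$$\|\widehat\Theta_\lambda-\theta\theta'\|_F\le s\,m^{o(1)}\Big(\frac{m^{(k-1)/2}}n+\frac1{\sqrt n}\Big).$$

*If also $\min_{j\in S}|\theta_j|$ is bounded below and $\kappa>(k-1)/2$, then $\mathbb P(\widehat S_\lambda=S)\to1$.*

Thus both bounds in (a) are sharp up to $m^{o(1)}$ when $n\le m^{k-1}$ and the minimum is attained by its second term. The first factor in (3.1) equals one on the sphere and serves only to set the normal derivative.

We now turn to the kernels used in practice, under the following conditions.

**(i)** For a fixed $\rho\in\mathbb R$ and a fixed $\varphi(x)=\sum_j\varphi_jx^j$, with $0\le\varphi_j\le C^{j+1}/j!$ and $\varphi_0,\dots,\varphi_k>0$,

$$K(z,\tilde z)=\exp\Big\{-\rho\,\frac{|z|^2+|\tilde z|^2-2m}{2m}\Big\}\,\varphi\Big(\frac{z'\tilde z}m\Big).$$

**(ii)** $n\asymp m^\kappa$ and $\epsilon=m^{-\nu}$, with fixed exponents $1\le\nu<\min\{\kappa,k\}$.

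Set $L=\lfloor\nu\rfloor$ and

$$B_\nu=\sum_{j>\nu}(j-\rho)\varphi_j,\qquad \gamma=k!\,\varphi_k\,m^{\nu-k},$$

$$\xi=\frac{m^{\nu-1}}n,\qquad \eta=\frac{m^{(L-1)/2}+m^{2\nu-3L/2-2}}n.$$

Polynomial kernels $(1+z'\tilde z/m)^d$ with $d\ge k$ satisfy (i) with $\rho=0$, so $B_\nu>0$. The Gaussian kernel $\exp\{-\rho|z-\tilde z|^2/(2m)\}$ has $\varphi(x)=e^{\rho(x-1)}$ and $B_\nu=\rho\varphi_L>0$.

**Proposition 1.** *Assume (i) and (ii). There is $c>0$ such that:*

*(a) $|b|\le m^{o(1)}(\gamma^2+\gamma\xi)+m^{-c}\eta$. If $\nu$ is not an integer, then*

$$b=k\|g_k\|^2\,\gamma\,(\gamma+2B_\nu\xi)+o(\gamma^2+\gamma\xi+\eta).$$

*(b) With probability tending to one, $\|\widehat M-\mathbb E\widehat M\|_\infty\le m^{o(1)}(\eta+\gamma/\sqrt n)$.*

*(c) Suppose $\gamma^2/\eta$ is bounded by a negative power of $m$. Then each entry of $\widehat M-\mathbb E\widehat M$ is $O_p(\eta)$. If also $s$ is bounded, then $\max_{j\notin S}(\widehat M_{jj}-a)/\eta\to\infty$ in probability.*

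The term $\gamma^2$ is the spherical analogue of the signal found by Zhu et al. (2025). The term $\gamma\xi$ comes from the normal derivative. Comparing them with $\eta$ leads to the exponents

$$\kappa_2=\frac43,\qquad\kappa_3=\frac{13}6,\qquad\kappa_k=\frac{2k+1+\lfloor(2k+1)/3\rfloor}4\quad(k\ge4).$$

**Theorem 2.** *Assume (i), and let $\min_{j\in S}|\theta_j|$ be bounded below, so that $s$ is bounded.*

*(a) Let $\kappa>\kappa_k$, and suppose $B_\nu>0$ for all $1\le\nu<k$. Then there are $\nu$ as in (ii) and a deterministic $\lambda$ such that $\mathbb P(\widehat S_\lambda=S)\to1$ and $\|\widehat\Theta_\lambda-\theta\theta'\|_F\to0$ in probability.*

*(b) Let $\kappa<\kappa_k$, and take any $\nu$ as in (ii). With probability tending to one:*

- *$\widehat S_\lambda\not\subseteq S$ for every $\lambda\ge0$;*
- *$\widehat S_\lambda\cap S=\emptyset$ for every $\lambda\ge\max\{|\widehat M_{jl}|:j\ne l,\ (j,l)\notin S\times S\}$.*

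The last range contains every $\lambda$ that dominates the entrywise distance from $\widehat M$ to a matrix $a_oI+\delta_o\theta\theta'$. That is the tuning rule in Lv's proof. For smaller $\lambda$ we prove only that false positives occur, so we do not exclude that a later thresholding step removes them.

These lower bounds concern gKDR with rotation-invariant kernels, not arbitrary estimators. We do not impose Lv's source conditions, so they limit improvements of those theorems without contradicting them.

## 4 An Example

**Theorem 3.** *Let $k\ge7$ and $\kappa_{k+1}<\nu<\kappa<k-1$, with $\nu$ not an integer. Let $n\asymp m^\kappa$ and $\epsilon=m^{-\nu}$, and let $\theta$ be any unit vector. In (i), take $\varphi(x)=e^{x-1}$.*

*(a) If $\rho=1$, which gives the Gaussian kernel, the top eigenvector of $\widehat M$ is consistent for $\pm\theta$.*

*(b) If $\rho=k+1$, the bottom eigenvector of $\widehat M$ is consistent for $\pm\theta$, and $\sup_{\lambda\ge0}\theta'\widehat\Theta_\lambda\theta\to0$ in probability.*

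The range is nonempty because $\kappa_{k+1}\le(2k+3)/3<k-1$. The two kernels have the same Gram matrix and give the same prediction at every point of the sphere.

## APPENDIX

### Preliminaries

Write $U\prec x$, or $U=O_\prec(x)$, if for all $d\ge2$ and $c>0$ the $L^d$ norm of $U$ is at most $m^cx$ for large $m$. Such bounds are uniform in indices and in deterministic unit vectors. For vectors they refer to the norm. They are preserved by products, expectations and maxima of polynomially many terms.

Let $J=\lceil\log m/\sqrt{\log\log m}\,\rceil$ and $\mathcal H=\bigoplus_{\ell\le J+1}\mathcal H_\ell$. Then $\log\dim\mathcal H=O(\log^2m)$. Let $\psi_i\in\mathcal H$ represent evaluation at $z_i$, and let $\tilde g$ be the projection of $g$ on $\mathcal H$. Put

$$\widehat\Sigma=\frac1n\sum_i\psi_i\psi_i^*,\quad\Delta=\widehat\Sigma-I,\quad\zeta=\frac1n\sum_iy_i\psi_i,\quad\chi_i=y_i\psi_i-\tilde g,\quad\bar\chi=\frac1n\sum_i\chi_i.$$

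A superscript $(i)$ means that observation $i$ is deleted from all sums, while the factor $1/n$ is kept. We use three standard tools.

**(T1)** For $f\in\mathcal H_\ell$ and $d\ge2$, $\|f\|_{L^d}\le(d-1)^{\ell/2}\|f\|$ (Beckner, 1992). Since $J=o(\log m)$, we get $f(z_i)\prec\|f\|$ for $f\in\mathcal H$, and $B\psi_i\prec\|B\|_F$. We apply this conditionally when $f$ or $B$ is independent of $z_i$.

**(T2)** If $U^{(i)}$ does not depend on observation $i$ and $U-U^{(i)}\prec x$ for all $i$, then $U-\mathbb EU\prec\sqrt n\,x$. This follows from the martingale inequality $\|\sum_id_i\|_{L^d}^2\le C_d\sum_i\|d_i\|_{L^d}^2$ (Burkholder, 1973). It also holds with one observation conditioned on.

**(T3)** For deterministic operators with $\|B_1\|,\|B_2\|\prec1$,

$$\|B_1^*\Delta B_2\|\prec\frac{\|B_1\|_F+\|B_2\|_F}{\sqrt n}+\frac{\|B_1\|_F\|B_2\|_F}n.$$

To see this, use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, with symmetrization and dilation). For independent centred $N\times N$ matrices $Y_i$ and $r=\max\{d,\log2N\}$, it bounds the $L^d$ norm of $\|\sum Y_i\|$ by

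$$C\sqrt r\,\max\Big\{\Big\|\sum\mathbb EY_iY_i^*\Big\|,\Big\|\sum\mathbb EY_i^*Y_i\Big\|\Big\}^{1/2}+Cr\big\|\max_i\|Y_i\|\big\|_{L^d}.$$

By (T1), $\mathbb E\langle B_1u,\psi_i\rangle^2\|B_2^*\psi_i\|^2\prec\|B_2\|_F^2$ for unit $u$, and $\|B_1^*\psi_i\|\|B_2^*\psi_i\|\prec\|B_1\|_F\|B_2\|_F$. This gives (T3), also after deleting a bounded number of observations.

Fix a unit vector $v$. On $\mathcal H_\ell$ with $\ell\le J$, let $\partial$ be the derivative along $v$ of the homogeneous harmonic extension. Given numbers $c_\ell=O(J)$ with $c_k$ bounded, define

$$Df=\partial f+(c_\ell-\ell)\frac{v'z}mf,\qquad f\in\mathcal H_\ell.$$

This is the derivative along $v$ of any extension with $z'\nabla f=c_\ell f$ on the sphere. Set $D=\partial=0$ on $\mathcal H_{J+1}$, and put $\widehat V=D^*\widehat\Sigma D$.

The harmonic extension satisfies $\mathbb E|\nabla f|^2=\ell(2\ell+m-2)\|f\|^2/m$. The rank of $\partial P_\ell$ is at most $N_{\ell-1}\lesssim\ell N_\ell/m$. With (T1), these facts give

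$$\|D\|\prec1,\qquad\|D-\partial\|\prec1/m,\qquad\|DP_\ell\|_*+\|DP_\ell\|_F^2\prec N_\ell/m. \tag{A.1}$$

The harmonic extension of $\pm g_k/\|g_k\|$ is $\sum_j\alpha_j(\theta'z)^{k-2j}(|z|^2/m)^j$. Its coefficients converge to those of the normalized Hermite polynomial $H=\mathrm{He}_k/\sqrt{k!}$. Under the Gaussian law $\mathbb E(H')^2=k$, and $xH'-kH$ has degree below $k$. By (2.1), therefore,

$$\|Dg_k\|^2\ \text{ and }\ \langle(v'z)g,Dg_k\rangle\ \text{ both equal }\begin{cases}k\|g_k\|^2+o(1),&v=\theta,\\ o(1),&v\perp\theta.\end{cases} \tag{A.2}$$

The first assertion of the next lemma is that of Vu et al. (2013), as used by Lv. The second is a simple case of the phenomenon studied by Lei and Vu (2015).

**Lemma 1.** *If $b>0$ and $\|\widehat M-aI-b\theta\theta'\|_\infty\le\lambda$, then $\|\widehat\Theta_\lambda-\theta\theta'\|_F\le4s\lambda/b$. If also $2s\lambda<b$, then $\widehat S_\lambda\subseteq S$.*

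*Proof.* We may take $a=0$. With $E=\widehat\Theta_\lambda-\theta\theta'$, optimality gives

$$\tfrac b2\|E\|_F^2\le b(1-\theta'\widehat\Theta_\lambda\theta)\le\lambda\big(\|E\|_{1,1}+\|\theta\theta'\|_{1,1}-\|\widehat\Theta_\lambda\|_{1,1}\big)\le2s\lambda\|E\|_F.$$

For the second assertion, entries outside $S\times S$ contribute at most zero to the objective. The block $S\times S$ contributes at most $F\operatorname{tr}\Theta_{SS}$, where $F\ge b-2s\lambda>0$ is the optimum over matrices supported there. Hence $\operatorname{tr}\Theta_{SS}=1$ at any maximizer. □

### Proof of Theorem 1

*Proof of (a).* We use Cauchy–Schwarz in the manner of low-degree bounds (Schramm and Wein, 2022). Since $y_i^2=1$, we have $\widehat M=M_0+\sum_{i<l}y_iy_lM_{il}$, where $M_0$ and $M_{il}$ depend only on the design. Given the design, products of distinct centred responses are orthogonal. As $|g|\le1/2$,

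$$\mathbb E\|\widehat M-\mathbb E\widehat M\|_F^2\ge\frac9{16}\sum_{i<l}\mathbb E\|M_{il}\|_F^2. \tag{A.3}$$

Write $g^\vartheta$ for the regression function with the same link and index $\vartheta$. By rotation invariance, $b$ does not depend on the index. Averaging over a uniform unit vector $\vartheta$ gives

$$(1-1/m)\,b=\sum_{i<l}\mathbb E\operatorname{tr}(\Phi_{il}M_{il}),\qquad\Phi_{il}=\mathbb E_\vartheta\big[(\vartheta\vartheta'-I/m)\,g^\vartheta(z_i)g^\vartheta(z_l)\big].$$

Let $x$ be the inner product of two independent copies of $\vartheta$. Then

$$\mathbb E\|\Phi_{il}\|_F^2=\mathbb E\Big[(x^2-1/m)\Big(\sum_{\ell\ge k}\|g_\ell\|^2Q_\ell(x)\Big)^2\Big].$$

We have $\mathbb EQ_\ell(x)^2=1/N_\ell$ and

$$xQ_\ell=\frac{\ell+m-2}{2\ell+m-2}\,Q_{\ell+1}+\frac{\ell}{2\ell+m-2}\,Q_{\ell-1}.$$

Hence $\mathbb E[x^2Q_\ell(x)^2]\le Cm^{-k-1}$ for all $\ell\ge k$. For $\ell\le k+1$ this uses that the second coefficient is $O(1/m)$, and for larger $\ell$ it uses $N_{\ell-1}\ge N_{k+1}$. Since $\sum\|g_\ell\|^2\le1$, the triangle inequality gives $\mathbb E\|\Phi_{il}\|_F^2\le Cm^{-k-1}$. Cauchy–Schwarz and (A.3) now yield

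$$|b|\le Cn\,m^{-(k+1)/2}\,(\mathbb E\|\widehat M-M_o\|_F^2)^{1/2}.$$

On the other hand,

$$(1-1/m)\,\delta_o\le\operatorname{tr}\big[(\theta\theta'-I/m)M_o\big]\le|b|+\min\big\{\|\mathbb E\widehat M-M_o\|_F,\ 2s\|\mathbb E\widehat M-M_o\|_\infty\big\}.$$

Both claims follow, using $\|\cdot\|_F\le m\|\cdot\|_\infty$ for the second. □

*Proof of (b).* Here $c_k=t^{-1/2}$. Since $|n\epsilon(G_K+n\epsilon I)^{-1}y-y|\le\sqrt n/\epsilon$, the quantity $(\epsilon N_k)^2v'\widehat Mv$ differs by $O(N_k^2/\epsilon)=O(1/n)$ from

$$T=\frac1n\sum_iDf(z_i)^2,\qquad f=P_k\zeta.$$

The gradient of $K(\cdot,z_i)$ at $z_i$ is $c_kz_i/m$. Therefore

$$Df(z_i)=Df^{(i)}(z_i)+\sigma y_i\,v'z_i,\qquad\sigma=\frac{c_kN_k}{nm},\qquad1+\sigma\asymp\sqrt t.$$

Taking expectations,

$$\mathbb ET=\sigma^2+\frac{n-1}{n^2}\|DP_k\|_F^2+\frac{(n-1)(n-2)}{n^2}\|Dg_k\|^2+2\sigma\,\frac{n-1}n\langle(v'z)g,Dg_k\rangle.$$

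The first two terms do not depend on $v$. By (A.2), $(\epsilon N_k)^2b\sim k\|g_k\|^2(1+2\sigma)\asymp\sqrt t$.

For the fluctuations, $\|DP_k\|_F^2\prec nt$. Thus (T1)–(T3) give

$$Df(z_i)\prec\sqrt t,\qquad T^{(i)}\prec t,\qquad\|P_k\widehat V^{(i)}P_k\|\prec t,\qquad\operatorname{tr}(P_k\widehat V^{(i)}P_k)\prec nt.$$

In particular, $\|P_k\widehat V^{(i)}f^{(i)}\|^2\le\|P_k\widehat V^{(i)}P_k\|\,T^{(i)}\prec t^2$. Consequently

$$T-T^{(i)}=\frac{Df(z_i)^2}n+\frac{2y_i}n(P_k\widehat V^{(i)}f^{(i)})(z_i)+\frac{\langle P_k\psi_i,\widehat V^{(i)}P_k\psi_i\rangle}{n^2}\prec\frac tn.$$

By (T2), $T-\mathbb ET\prec t/\sqrt n$. Polarization gives the entrywise bound, and Lemma 1 gives the remaining claims. □

### Proof of Proposition 1

We use leave-one-out expansions, as is common in high-dimensional regression (see El Karoui, 2018). Put

$$\omega=(n\epsilon)^{-1/2},\qquad\delta=\omega+\sqrt\gamma+m^{-1/2},\qquad\tau=\xi\,(\omega^2+m^{L-\nu}+m^{\nu-L-1}).$$

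Then $\delta$ is bounded by a negative power of $m$, and $\tau\lesssim\xi$. Averaging the two exponents in $n\eta$ with weights $3/4$ and $1/4$ gives the second relation below. The others are then immediate:

$$1\le n\eta\lesssim\sqrt n,\qquad n\eta\ge m^{\nu/2-7/8},\qquad\xi/\sqrt n\le\omega\eta. \tag{A.4}$$

**Step 1: Spectral form.** Truncate $\varphi$ at degree $J$. This changes $\widehat M$ by less than any power of $m$, uniformly in the data, because $\sum_{j>J}j\varphi_j$ is that small and $\|(G_K+n\epsilon I)^{-1}\|\lesssim1$.

Write $x^j=\sum_\ell w_{j\ell}Q_\ell(x)$. The $w_{j\ell}$ are nonnegative and sum to one over $\ell$, and $w_{jj}\to1$ for fixed $j$. On the sphere,

$$K=\sum_\ell\mu_\ell N_\ell Q_\ell,\qquad z'\nabla_zK=\sum_\ell c_\ell\mu_\ell N_\ell Q_\ell,$$

where

$$\mu_\ell N_\ell=\sum_{j\le J}\varphi_jw_{j\ell},\qquad c_\ell\mu_\ell N_\ell=\sum_{j\le J}(j-\rho)\varphi_jw_{j\ell}.$$

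We take $c_\ell=0$ if $\mu_\ell=0$, so that $|c_\ell|\le J+|\rho|$. For fixed $\ell$, the two sums tend to $\varphi_\ell$ and $(\ell-\rho)\varphi_\ell$. With these $c_\ell$,

$$T:=v'\widehat Mv=\langle\hat f,\widehat V\hat f\rangle.$$

Let $\gamma_\ell=\mu_\ell/(\mu_\ell+\epsilon)$, $R=\sum\gamma_\ell P_\ell$ and $\mathcal C=\sum c_\ell P_\ell$. Then $\gamma_\ell\asymp\min\{1,m^{\nu-\ell}\}$ for $\ell\le k$, $\gamma_k\sim\gamma$, and $\max_{\ell\ge j}\gamma_\ell\lesssim m^{\nu-j}$ for fixed $j$. Using (A.1),

$$\operatorname{tr}R\lesssim n\omega^2,\qquad\|DR^{1/2}\|_F^2+\|DR\|_*\prec n\xi,\qquad\|DR\|_F^2\prec n\tau. \tag{A.5}$$

If $\nu$ is not an integer, $\epsilon/(\mu_\ell+\epsilon)$ tends to $0$ for $\ell<\nu$, and to $1$ uniformly for $\ell>\nu$. Since $\sum|c_\ell|\mu_\ell N_\ell$ is bounded,

$$\epsilon\operatorname{tr}(\mathcal CR)\to B_\nu. \tag{A.6}$$

Let $X=R\partial^*\partial R=\sum\gamma_\ell^2\,\partial^*\partial P_\ell$. A degree $\ell\le L+1$ contributes $O(\gamma_\ell^4m^{\ell-1})$ to $\|X\|_F^2$. All higher degrees together contribute $O_\prec(m^{3(\nu-L-2)}\operatorname{tr}R/m)=O_\prec(m^{-3}n^2\eta^2)$. With (A.1), (A.4) and (A.5), we obtain

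$$\|X\|_F\lesssim n\eta,\qquad\|RD^*DR-X\|_F\prec\sqrt{n\xi}/m\le\delta n\eta. \tag{A.7}$$

The ridge equations read $\hat f=R(\zeta-\Delta\hat f)$. Thus $\hat f=\widehat R\zeta$, where

$$\widehat R=R^{1/2}(I+R^{1/2}\Delta R^{1/2})^{-1}R^{1/2}=R-\widehat R\Delta R=R-R\Delta\widehat R.$$

By (T3), $\|R^{1/2}\Delta R^{1/2}\|\prec\omega$. The inverse above always has norm at most $\|(I-R)^{-1}\|\lesssim1/\epsilon$, so it equals $I+O_\prec(\omega)$. For deterministic $u\in\mathcal H$, (T3) then gives

$$\widehat R\Delta u\prec\omega\|u\|,\qquad\widehat R\widehat Vu\prec\|u\|,\qquad\|R^{1/2}\widehat VR^{1/2}\|\prec1. \tag{A.8}$$

**Step 2: An isotropic estimate.** Call a random $e\in\mathcal H$ *diffuse* if $\langle u,e\rangle\prec\|u\|/\sqrt n$ for deterministic $u$. It may depend on the sample. Minkowski's inequality gives $Ae\prec\|A\|_F/\sqrt n$ for deterministic $A$. By (T1) and (T2), $\bar\chi$ is diffuse. We claim that every diffuse $e$ satisfies

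$$\widehat R\widehat VRe=Xe+O_\prec(\delta\sqrt n\,\eta),\qquad Xe\prec\sqrt n\,\eta. \tag{A.9}$$

The second bound follows from (A.7). For the first, let $A,B$ be deterministic with $\|B\|\prec1$ and $\|B\|_F\prec\sqrt n$. Split the singular value decomposition of $A$ into $O(\log\dim\mathcal H)$ pieces $A_j$. One piece holds the singular values below $\|A\|/\dim\mathcal H$, and in each other piece they lie within a factor two.

If $A_j$ has rank $d_j$, then $\sqrt{d_j}\|A_j\|_F\le2\|A\|_*$. Applying (T3) to $B$ and the projection on the range of $A_j$ gives

$$B^*\Delta Ae\prec\sum_j\frac{\|B\|_F+\sqrt{d_j}}{\sqrt n}\cdot\frac{\|A_j\|_F}{\sqrt n}\prec\frac{\|B\|_F\|A\|_F+\|A\|_*}n.$$

Now put $A=RD^*DR$, so that

$$\widehat R\widehat VRe=Ae-\widehat R\Delta Ae+\widehat RD^*\Delta DRe.$$

By the preceding bound and (A.5), the last two terms are $O_\prec(\omega\sqrt n\eta+\xi)$ and $O_\prec(\xi)$. Then (A.4) and (A.7) give (A.9). All estimates so far remain valid after deleting one or two observations.

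**Step 3: Leave-one-out quantities.** Define

$$h_i=\widehat R^{(i)}\psi_i,\qquad q_i=\frac1{1+h_i(z_i)/n},\qquad r_i=q_i\{y_i-\hat f^{(i)}(z_i)\},$$

$$\sigma_i=\frac{Dh_i(z_i)}n,\qquad\beta_i=\frac{\langle h_i,\widehat Vh_i\rangle}n.$$

The rank-one update formula gives

$$\widehat R=\widehat R^{(i)}-q_ih_ih_i^*/n,\quad\widehat R\psi_i=q_ih_i,\quad\hat f=\hat f^{(i)}+r_ih_i/n,\quad r_i=y_i-\hat f(z_i).$$

By Step 1, $h_i\prec\omega\sqrt n$, $1-q_i\prec\omega^2$ and $\sigma_i\prec\omega\sqrt\xi$. Also

$$\hat f=\widehat R\bar\chi+R\tilde g-\widehat R\Delta R\tilde g\prec\omega+\gamma,$$

and likewise for $\hat f^{(i)}$. Hence $r_i=y_i+O_\prec(\delta)$.

Since $\widehat R=R+R^{1/2}O_\prec(\omega)R^{1/2}$, (T1) and (A.5) give $\|\widehat\Sigma^{1/2}D\widehat R\|_F^2\prec n\tau$. Therefore

$$\beta_i=\langle h_i,\widehat V^{(i)}h_i\rangle/n+\sigma_i^2\prec\tau.$$

If $f=f^\circ+rh_i/n$, expanding the square gives

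$$n\{\langle f,\widehat Vf\rangle-\langle f^\circ,\widehat V^{(i)}f^\circ\rangle\}=2r(\widehat R^{(i)}\widehat V^{(i)}f^\circ)(z_i)+Df^\circ(z_i)^2+2r\sigma_iDf^\circ(z_i)+r^2\beta_i. \tag{A.10}$$

By rotation invariance, $\mathbb E[q_1\mid z_1]=\bar q$ and $\mathbb E[\sigma_1\mid z_1]=\bar\sigma\,v'z_1$ for constants $\bar q,\bar\sigma$. We claim that

$$q_1-\bar q\prec\frac{\omega^2}{\sqrt n},\qquad\sigma_1-\bar\sigma v'z_1\prec\omega\sqrt{\frac\xi n},\qquad\beta_1-\mathbb E[\beta_1\mid z_1]\prec\omega\eta. \tag{A.11}$$

To prove this, delete a second observation $i$. By (T1),

$$\langle\psi_1,\widehat R^{(1,i)}\psi_i\rangle\prec\omega\sqrt n,\qquad\langle\psi_1,D\widehat R^{(1,i)}\psi_i\rangle\prec\sqrt{n\xi}.$$

So $q_1$ changes by $O_\prec(\omega^2/n)$ and $\sigma_1$ by $O_\prec(\omega\sqrt\xi/n)$.

For $\beta_1$, apply (A.10) to the sample without observation 1, with $f=h_1/\sqrt n$ and $f^\circ=\widehat R^{(1,i)}\psi_1/\sqrt n$. Then $|r|\le|f^\circ(z_i)|\prec\omega$. Moreover $f^\circ=Re$ with $e=(I-\Delta^{(1,i)}\widehat R^{(1,i)})\psi_1/\sqrt n$, which is diffuse by (T1) and (A.8). By (A.9) and (A.4), $\beta_1$ changes by

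$$O_\prec\big((\omega\sqrt n\eta+\xi)/n\big)=O_\prec(\omega\eta/\sqrt n).$$

Now (T2) gives (A.11).

Finally, sum $\bar\sigma=\mathbb E[(v'z_1)\sigma_1]$ over an orthonormal basis of vectors $v$. This gives $m\bar\sigma=\mathbb E\operatorname{tr}(\mathcal C\widehat R^{(1)})/n$, so

$$\bar\sigma=\xi\{\epsilon\operatorname{tr}(\mathcal CR)+O_\prec(\omega)\}=O(\xi). \tag{A.12}$$

**Step 4: Fluctuations.** Put $e=\zeta-\Delta\hat f$, so that $\hat f=Re$. Then

$$e-e^{(i)}=\frac{r_i}n(I-\Delta^{(i)}\widehat R^{(i)})\psi_i.$$

By (A.8) and $r_i-y_i\prec\delta$, deleting observation $i$ changes $\langle u,e-\zeta\rangle$ by $O_\prec(\delta\|u\|/n)$. By (T2), $(e-\mathbb Ee-\bar\chi)/\delta$ is diffuse.

We also have $e=\hat f+n^{-1}\sum r_i\psi_i$ and $\hat f-\hat f^{(1)}\prec\omega/\sqrt n$. With (A.11), these give

$$\mathbb Ee=R\,\mathbb Ee+\bar q(\tilde g-R\,\mathbb Ee)+O_\prec(\omega/\sqrt n).$$

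Define $e_*=\bar q\{I-(1-\bar q)R\}^{-1}\tilde g$ and $f_*=Re_*$. Then $e_*=f_*+\bar q(\tilde g-f_*)$, and

$$f_*=\gamma_kg_k+O_\prec(\delta\gamma),\qquad\mathbb E\hat f-f_*\prec\omega/\sqrt n,\qquad\hat f=f_*+R(\bar\chi+\delta\tilde e), \tag{A.13}$$

with $\tilde e$ diffuse. The same holds for $\hat f^{(i)}$ and $\bar\chi^{(i)}$, with the same $f_*$.

Put $p=\widehat R\widehat V\hat f$. By (A.5), (A.8) and (A.9),

$$D\hat f^{(i)}\prec\sqrt\xi+\gamma,\qquad p^{(i)}=X\bar\chi^{(i)}+O_\prec(\delta\sqrt n\eta+\gamma). \tag{A.14}$$

Let $W=n^{-2}\sum_{i\ne l}\langle\chi_i,X\chi_l\rangle$. By (A.10) and (A.14), both $T-T^{(i)}$ and $W-W^{(i)}$ equal

$$\frac2n\,y_i\,(X\bar\chi^{(i)})(z_i)+O_\prec\Big(\frac{\delta\sqrt n\eta+\gamma}n\Big).$$

For $W$ this uses $X\tilde g\prec\gamma$. By (T2) and (A.7),

$$T-\mathbb ET=W+O_\prec(\delta\eta+\gamma/\sqrt n),\qquad W\prec\eta,\qquad\mathbb EW^2\lesssim\eta^2. \tag{A.15}$$

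Polarization proves part (b). Since $\gamma/\sqrt n\le\gamma\sqrt\eta$, it also proves the first assertion of part (c).

**Step 5: The mean.** We have $T=\langle\zeta,p\rangle$ and $p=R(\widehat V\hat f-\Delta p)$. Pairing the second identity with $e_*$ gives

$$\bar q\langle\tilde g-f_*,p\rangle=\langle f_*,\widehat V\hat f\rangle-\langle f_*,\widehat\Sigma p\rangle.$$

By exchangeability,

$$\mathbb ET=\mathbb E[\{y_1-f_*(z_1)\}p(z_1)]-\bar q\langle\tilde g-f_*,\mathbb Ep\rangle+\mathbb E[Df_*(z_1)D\hat f(z_1)]. \tag{A.16}$$

Into this we substitute the exact identities

$$p(z_1)=q_1\{p^{(1)}(z_1)+r_1\beta_1+\sigma_1D\hat f^{(1)}(z_1)\},\qquad D\hat f(z_1)=D\hat f^{(1)}(z_1)+r_1\sigma_1.$$

Both quantities are $O_\prec(1)$. Below we use (A.4) and $\gamma/\sqrt n\le\gamma^2+\eta$ to simplify remainders.

*The term with $p^{(1)}$.* By (A.11) and (A.14), it equals $\bar q\langle\tilde g-f_*,\mathbb Ep^{(1)}\rangle+O_\prec(\delta\gamma^2+\delta\eta)$. Moreover,

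$$n(p-p^{(1)})=\widehat R^{(1)}\{r_1\widehat V^{(1)}h_1+D\hat f(z_1)D^*\psi_1-p(z_1)\psi_1\}.$$

With $u=\widehat R^{(1)}(\tilde g-f_*)$, it follows that

$$n\langle\tilde g-f_*,p-p^{(1)}\rangle=r_1(\widehat R^{(1)}\widehat V^{(1)}u)(z_1)+D\hat f(z_1)Du(z_1)-p(z_1)u(z_1).$$

This is $O_\prec(\sqrt\gamma)$ by (T1) and (A.8), since $\|R^{1/2}(\tilde g-f_*)\|\lesssim\sqrt\gamma$. So this term cancels the second term of (A.16), up to $O_\prec(\delta\gamma^2+\delta\eta)$.

*The term with $\beta_1$.* Because $y_1^2=1$, it equals

$$\mathbb E[q_1^2\beta_1]-\mathbb E[y_1\hat f^{(1)}(z_1)q_1^2\beta_1]+O_\prec(\gamma\tau).$$

The first expectation involves only the design, so it does not depend on $v$. In the second, (A.11) lets us replace $q_1^2\beta_1$ by $\bar q^2\mathbb E[\beta_1\mid z_1]$ at cost $O_\prec(\omega\eta)$. We can then replace $\hat f^{(1)}$ by its mean. By (A.13), the second expectation is $O_\prec(\gamma\tau+\delta\eta)$.

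*The remaining terms.* Replace $q_1\sigma_1$ by $\bar q\bar\sigma v'z_1$. By (A.11) and (A.14), this costs $O_\prec(\omega\sqrt{\xi/n}\,(\sqrt\xi+\gamma))$. The terms are then affine in $\hat f^{(1)}$, which is independent of $(z_1,y_1)$. Replacing its mean by $f_*$ costs $O_\prec(\omega(\xi+\gamma)/\sqrt n)$.

Altogether,

$$\mathbb ET=\mathbb E[q_1^2\beta_1]+\|Df_*\|^2+2\bar q\bar\sigma\langle(v'z)(g-f_*),Df_*\rangle+O_\prec(\gamma\tau+\delta\gamma^2+\delta\eta).$$

Subtract the value at some $v\perp\theta$ from the value at $v=\theta$. By (A.2) and (A.13),

$$b=k\|g_k\|^2\gamma(\gamma+2\bar\sigma)+o(\gamma^2+\gamma\xi)+O_\prec(\gamma\tau+\delta\eta).$$

If $\nu$ is not an integer, $\tau/\xi$ is bounded by a negative power of $m$. Part (a) now follows from (A.6) and (A.12).

**Step 6: The largest irrelevant diagonal entry.** Fix a set $\mathcal I$ of coordinates outside $S$, with $|\mathcal I|$ independent of $m$. Write $W_j,X_j,\partial_j$ for the objects belonging to the $j$th coordinate direction. Under the hypothesis of (c), $\widehat M_{jj}-a=W_j+o_p(\eta)$ for $j\in\mathcal I$.

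We apply Lindeberg's replacement method (see Chatterjee, 2006). Replace the $\chi_i$ one at a time by centred Gaussian vectors with the same covariance $I-\tilde g\tilde g^*$. The vector $(W_j/\eta)_{j\in\mathcal I}$ is affine in each $\chi_i$, with linear part $O_\prec(n^{-1/2})$ at every stage. Hence the expectation of a test function with bounded third derivatives changes by $O_\prec(n^{-1/2})$ in total.

In the Gaussian model, the omitted diagonal terms $i=l$ fluctuate by $O_p(\eta/\sqrt n)$. Also $\|X_j\tilde g\|=o(1)$, so adding an independent Gaussian multiple of $\tilde g$ to the normalized sum has a negligible effect. For a standard Gaussian vector $\Gamma$ in $\mathcal H$, we thus get

$$nW_j=\langle\Gamma,X_j\Gamma\rangle-\operatorname{tr}X_j+o_p(n\eta).$$

By Step 1, degrees other than $L$ and $L+1$ contribute $o(n\eta)$ to $X_j$ in Frobenius norm. For $\ell\in\{L,L+1\}$, the operator $\partial_j^*\partial_jP_\ell$ is positive semidefinite and bounded, with trace $(1+o(1))m^{\ell-1}/(\ell-1)!$.

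This operator commutes with sign changes of the coordinates. A multilinear monomial of degree $\ell$ is, up to scale, the only homogeneous polynomial of that degree with its pattern of parities. So each such monomial containing $z_j$ is an eigenvector, and its eigenvalue is $1+o(1)$.

The monomials that contain $z_j$ and no other coordinate of $\mathcal I$ account for all but $o(m^{\ell-1})$ of the trace. The operator therefore differs from the projection on their span by $o(m^{(\ell-1)/2})$ in Frobenius norm. These spans are orthogonal for different $j$.

Up to $o_p(1)$, the $W_j/\eta$ are thus i.i.d. positive combinations of two independent centred chi-square variables, with variance of order one. Every subsequential limit law is unbounded above. Letting first $m\to\infty$ and then $|\mathcal I|\to\infty$ completes the proof of (c). □

### Proof of Theorem 2

Define

$$\Psi(\nu)=\min\{2\nu-(L-1)/2,\ 3L/2+2\},\qquad L=\lfloor\nu\rfloor.$$

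Then

$$\gamma^2/\eta\asymp m^{\Psi(\nu)+\kappa-2k},\qquad\gamma\xi/\eta\asymp m^{\Psi(\nu)-k-1}. \tag{A.17}$$

The function $\Psi$ is continuous and nondecreasing, and it is strictly increasing on each interval $[L,L+3/4]$. Substitution shows that

$$\Psi(\kappa_k)=\min\{2k-\kappa_k,\ k+1\},$$

which equals $k+1$ for $k\ge4$. The fractional part of $\kappa_k$ is at most $1/2$.

(a) Take a non-integer $\nu$ slightly above $\kappa_k$. One exponent in (A.17) is then positive. Proposition 1(a) gives $b\asymp\gamma^2+\gamma\xi\ge m^c\eta$ for some $c>0$. By Proposition 1(b), with probability tending to one the entrywise error is at most $m^{o(1)}(\eta+\sqrt{b\eta})$. Lemma 1 with $\lambda=m^{-c/4}b$ gives consistency and $\widehat S_\lambda\subseteq S$. Consistency and the lower bound on $|\theta_j|$ give $S\subseteq\widehat S_\lambda$.

(b) The first exponent in (A.17) is negative. The second is nonpositive, and it is negative when $\nu$ is an integer. Proposition 1(a) therefore gives $b=O(\eta)$. By Proposition 1(c), with probability tending to one,

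$$\max_{j\notin S}\widehat M_{jj}>\lambda_{\max}(\widehat M_{SS}).$$

Work on this event, and let $j$ attain the maximum. The projection on coordinate $j$ has objective value $\widehat M_{jj}-\lambda$. A feasible matrix supported in $S\times S$ has value at most $\lambda_{\max}(\widehat M_{SS})-\lambda$, so it is not optimal for any $\lambda\ge0$.

In the second range of $\lambda$, off-diagonal entries outside $S\times S$ contribute at most zero. Any feasible $\Theta$ then has value at most

$$\operatorname{tr}(\Theta_{SS})\,\lambda_{\max}(\widehat M_{SS})+\{1-\operatorname{tr}(\Theta_{SS})\}\widehat M_{jj}-\lambda.$$

Optimality forces $\operatorname{tr}\Theta_{SS}=0$. □

### Proof of Theorem 3

Since $\nu>\kappa_{k+1}$, we have $\Psi(\nu)>k+2$. Hence $\gamma\xi\ge m^{1+c}\eta$ for some $c>0$. Since $\kappa<k-1$, we also have $\gamma=o(\xi)$. Proposition 1(a) gives

$$b=\{2k\|g_k\|^2B_\nu+o(1)\}\,\gamma\xi.$$

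As $\nu\ge3$, we have $n\eta\ge m$, and so $\xi^2\ge\gamma\xi\ge m^{2+c}/n$ for large $m$. Thus $m(\eta+\gamma/\sqrt n)\le2m^{-c/2}\gamma\xi$. By Proposition 1(b),

$$\|\widehat M-aI-b\theta\theta'\|_F=o_p(\gamma\xi).$$

For $\rho=1$ we have $B_\nu=\varphi_L>0$. For $\rho=k+1$, note that $L\le k-2$ and

$$\sum_{j>L}j\varphi_j=\varphi_L+\sum_{j>L}\varphi_j\le(L+2)\sum_{j>L}\varphi_j.$$

Hence $B_\nu<0$. The statements about eigenvectors follow from the sign of $b$.

Finally, $I/m$ is feasible in (2.3) and has the smallest possible penalty. So $\operatorname{tr}(\widehat M\widehat\Theta_\lambda)\ge\operatorname{tr}(\widehat M)/m$ for every $\lambda\ge0$. When $b<0$, this gives

$$\theta'\widehat\Theta_\lambda\theta\le\frac1m+\frac{2\|\widehat M-aI-b\theta\theta'\|}{|b|}=o_p(1),$$

uniformly in $\lambda$. □

## References

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA*, *89*, 4816–4819.

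Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, *1*, 19–42.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.*, *34*, 2061–2076.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference*, *1*, 2–20.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, *170*, 95–175.

Fukumizu, K. and Leng, C. (2012). Gradient-based kernel method for feature extraction and variable selection. *Adv. Neural Inf. Process. Syst.*, *25*.

Fukumizu, K. and Leng, C. (2014). Gradient-based kernel dimension reduction for regression. *J. Amer. Statist. Assoc.*, *109*, 359–370.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*, *49*, 1029–1054.

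Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Lei, J. and Vu, V. Q. (2015). Sparsistency and agnostic inference in sparse PCA. *Ann. Statist.*, *43*, 299–322.

Lv, S. Linearity identification for general partial linear single-index models. Manuscript.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, *50*, 1833–1858.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *Adv. Neural Inf. Process. Syst.*, *26*.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
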